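\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Decentralized Goal Swapping with Link Hysteresis in Random Planar Swarms: Asymptotic Optimality above the Percolation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much is lost when interchangeable robots choose their goals by local exchanges instead of through a central planner. We consider $N$ point robots with a common gain. Their (start, initial goal) pairs are independent and identically distributed. Starts and goals have densities bounded above and below on convex planar regions, and the start density is continuous. Each robot heads straight for its goal, connected robots instantly permute goals whenever this lowers the sum of squared distances, and links have an arbitrarily small hysteresis. Suppose that the mean number of neighbors is a constant that exceeds the continuum percolation threshold, about $4.51$, where the swarm is thinnest. We prove that the sum of squared path lengths is then within $o(N)$ of the centralized optimum, for every joint law of starts and goals. This holds even if each decision is confined to a polylogarithmic multiple of the communication range. For uniform starts and goals in a disc, a random initial assignment and decisions made by whole connected groups, the ratio to the optimum tends to one, although the optimum is only of order $\log N$ and a positive fraction of the robots start in isolation. Below the threshold there are joint laws, arbitrarily close to the random assignment, for which the loss is of order $N$.
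\end{abstract}

\section{Introduction}

A team of interchangeable robots that must occupy a set of goals has to decide which robot goes where. With global information, one minimizes the sum of squared distances and moves along straight lines \cite{capt}. In the continuum limit this is motion along an optimal transport geodesic \cite{emerick}. With a limited communication range, the natural substitute is to start from any assignment and let robots exchange goals when they meet. Turpin, Michael and Kumar \cite{capt} proposed such a scheme. Panagou, Turpin and Kumar \cite{ptk} cast it as a switched feedback law, the Optimal Goal Assignment (OGA) policy, started from a random assignment. They analyze convergence and safety, and they note that the paths can be suboptimal. They do not bound the loss or say how much communication makes it small.

The closest performance results that we know are those of Yu, Chung and Voulgaris \cite{ycv} for uniformly scattered robots and goals. They show that a guarantee of exactly minimal total distance requires an initially connected network, hence of order $\log N$ neighbors per robot. Without connectivity they obtain constant-factor approximations through hierarchical and rendezvous strategies. Smith and Bullo \cite{smith} bound the completion time of other protocols. Dergachev and Yakovlev \cite{dergachev} prove completeness of a goal-exchange method under an assumption on progress, and measure path lengths experimentally. We know of no optimality theorem for goal-swapping feedback in networks of bounded mean degree.

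The difficulty in that regime is dynamical. A giant group may solve its own assignment problem at time zero, but the robots outside it still carry a cost of order $N$. Moreover, robots with unrelated goals lose contact after traveling about one communication range. The giant group must therefore collect the remaining goals before its own motion breaks it up.

\subsection{Overview and Contributions}

We analyze the OGA policy for point robots with a common gain and instantaneous decisions, after adding an arbitrarily small hysteresis to the links. Starts and goals are random, with nondegenerate densities on convex planar regions. Let $J$ be the sum of the squared path lengths and $J^*$ the centralized optimum. Let $\kappa$ be the mean number of neighbors where the swarm is thinnest, and let $\kappa_c\approx4.51$ be the percolation threshold.

\textit{Contribution 1:} If $\kappa>\kappa_c$, then $(J-J^*)/N\to0$ in probability, for every joint law of a start and its initial goal (Theorem~\ref{thm:super}). It suffices that goals be exchanged among members of a group that lie within $\log^{11}N$ communication ranges of each other.

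\textit{Contribution 2:} Let starts and goals be uniform in a disc, let the initial assignment be random, and let whole groups decide. If $\kappa>\kappa_c$, then $\sqrt J-\sqrt{J^*}$ is bounded in probability and $J/J^*\to1$ (Theorem~\ref{thm:fine}). In root mean square, decentralization then costs each robot a bounded number of communication ranges.

\textit{Contribution 3:} The threshold in Contribution 1 is sharp. If $\kappa<\kappa_c$, there are joint laws, arbitrarily close to the random assignment, with $J\ge J^*+cN$ (Theorem~\ref{thm:sub}). This is a statement about goal swapping, and it does not restrict rendezvous strategies. We do not prove it for the exactly random assignment.

The mechanism is as follows. The regularity of optimal transport forces neighbors in the giant group to have almost equal velocities, so the group keeps its links. Its circuits then enclose almost all other robots, and each of these either joins the group or already holds a suitable goal.

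We use Caffarelli's boundary regularity theorem \cite{caffarelli,js} and results on continuum percolation \cite{penrose,mr,gt}. Regularity down to a discrete scale is studied in \cite{jm,gho}, and stability through a duality gap is a known device, see \cite{ln}. The curl as an obstruction to optimality appears in \cite{aht}, and \cite{bms} shows that locally optimal couplings need not be globally optimal. Lemma~\ref{lem:spike} uses Widman's hole-filling argument \cite{widman}.

Section~\ref{sec:model} formulates the problem, and Section~\ref{sec:tools} collects the known results that we use. Sections~\ref{sec:super}, \ref{sec:fine} and \ref{sec:sub} prove the three contributions, and Section~\ref{sec:end} lists what remains open.

\section{Problem Formulation}\label{sec:model}

Let $\Omega,\Omega'\subset\mathbb R^2$ be compact convex sets with nonempty interior. Let $\mu$ be a probability measure with a continuous positive density $f$ on $\Omega$. Let $\nu$ be a probability measure on $\Omega'$ whose density lies between two positive constants. Robot $i\in\{1,\dots,N\}$ starts at $s_i$ and initially holds the goal $g_i$. The pairs $(s_i,g_i)$ are independent, with a fixed law $\Pi$ whose marginals are $\mu$ and $\nu$. The \emph{random assignment} is the case $\Pi=\mu\otimes\nu$.

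At time $t$, robot $i$ is at $x_i(t)$, holds the goal $\gamma_i(t)$, and moves by
\begin{equation}\label{eq:flow}
\dot x_i=\gamma_i-x_i .
\end{equation}
Speeds are bounded by the diameter of $\Omega\cup\Omega'$. For a constant $k>0$ we put
\[
r=\sqrt{k/N},\qquad \kappa=\pi k\min_\Omega f .
\]
The policy has two parameters, a margin $\delta\in(0,0.4]$ and a decision range $R\in(0,\infty]$.

\begin{itemize}
\item \emph{Links.} Two robots become linked as soon as they are within distance $r$. The connected components of the link graph are called \emph{groups}. A link is dropped when its length reaches $(1+\delta)r$. In addition, when new links join several groups, all of these except one of maximal size drop their links that are longer than $r$.
\item \emph{Decisions.} Whenever a subset of a group, of diameter at most $R$, can strictly lower its sum of squared distances to the goals by permuting its own goals, it does so. Such switches are made instantaneously, in any order, until none is possible.
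\end{itemize}

\begin{remark}
By $\delta=0$ we mean that robots are linked exactly when they are within distance $r$. Together with $R=\infty$, this is the OGA policy of \cite{ptk} with a common gain, run at every meeting of groups. Hysteresis in the links is a common device in network control \cite{ji}. Our positive results use $\delta>0$, and the negative one allows $\delta=0$.
\end{remark}

Let $L_i=\int_0^\infty|\dot x_i|\,dt$ and $d_i=|\gamma_i-x_i|$. Define
\[
J=\sum_iL_i^2,\qquad J^*=\min_\tau\sum_i|s_i-g_{\tau(i)}|^2,\qquad V_S=\sum_{i\in S}d_i^2,
\]
where $\tau$ ranges over permutations. We write $V$ when $S$ is the whole team. Every motion that ends on the goal set has $J\ge J^*$.

\begin{lemma}\label{lem:basic}
(i) There are finitely many switches and link events, the robots converge to distinct goals, and for every $t$,
\begin{equation}\label{eq:length}
\sqrt J\le\int_0^t\sqrt V+\sqrt{V(t)} .
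\end{equation}
(ii) If $S$ is a union of groups throughout a time interval, then $e^{2t}V_S$ is nonincreasing on it.

(iii) Suppose also that this interval has length $\Delta\le1$, and that the members of $S$ stay within distance $H$ of a point $y(t)$ with $\dot y=\xi-y$, for a fixed $\xi$. Then all their goals lie within $4\sqrt{|S|}\,H/\Delta$ of $\xi$.
\end{lemma}

\begin{proof}
Fix an assignment $(g_i')$ and put
\[
Q=e^t\Big(\sum_i|x_i-g_i'|^2-V\Big)=2e^t\sum_ix_i\cdot(\gamma_i-g_i').
\]
Between switches, $\dot Q=e^t\sum_i|\gamma_i-g_i'|^2\ge0$. So the motion alone never makes a permutation profitable, and a switch is triggered only by a new link or by a pair reaching distance $R$. Also, $Q$ increases strictly at each switch and vanishes while $(g_i')$ is in force. Hence no assignment returns. Between switches each pairwise distance is convex in $e^{-t}$, so link events are finite in number too.

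Part (ii) holds because $\dot V_S=-2V_S$ and switches do not increase $V_S$. It gives convergence, and with Minkowski's inequality $\sqrt J\le\int_0^\infty\sqrt V$ it gives \eqref{eq:length}.

The sum $\sum_S|(x_i-y)-(\gamma_i-\xi)|^2$ decays in the same way, while $Z=(\sum_S|\gamma_i-\xi|^2)^{1/2}$ is constant. Thus $Z-\sqrt{|S|}H\le e^{-\Delta}(Z+\sqrt{|S|}H)$, which gives (iii).
\end{proof}

\noindent\emph{Problem Description:} Determine the values of $\kappa$ for which $J$ is asymptotically as small as $J^*$.

Throughout, $N$ is large, and ``w.h.p.'' means with probability tending to one. The notation $O_P(\cdot)$ denotes a bound in probability. Positive constants $c,C$ may change from line to line, but never depend on $N$ or $t$. The \emph{depth} of a point of $\Omega$ is its distance to $\partial\Omega$, and $B(z,\rho)$ is a disc. We use the scales
\[
h=r\log^2N,\qquad a=r^{2/3},\qquad \ell=1/\log N,
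\]
so that $r\ll h\ll a\ll\ell$.

\section{Notions from Percolation and Optimal Transport}\label{sec:tools}

Join two points of a planar Poisson process of intensity $\lambda$ by a segment when they are within distance $1$. Let $\lambda_c$ be the critical intensity for an unbounded component, and put $\kappa_c=\pi\lambda_c$. The value $\kappa_c\approx4.51$ is a numerical estimate \cite{mm} and is not used below.

\begin{theorem}[\cite{penrose,mr,gt}]\label{thm:perc}
(i) If $\lambda>\lambda_c$, there is a unique unbounded component, and it has positive density. With probability at least $1-Ce^{-cL}$ it contains a closed walk in $[-2L,2L]^2\setminus(-L,L)^2$ with nonzero winding number about the origin.

(ii) If $\lambda<\lambda_c$, then with probability tending to one as $L\to\infty$, every polygonal path from the origin to distance $L$ has length at least $cL$ outside the discs of radius $1/2$ centered at the Poisson points.
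\end{theorem}

The bound in (i) is obtained by the usual gluing of the rectangle crossings of \cite[Lemma 10.5]{penrose} at scales $L,2L,4L,\dots$. Part (ii) is \cite[Theorems 1 and 2]{gt} for constant radii. A walk as in (i), scaled by $r$ and centered at $z$, is called an \emph{$L$-circuit at $z$}.

We also use the following \emph{crossing property}: if two segments of length at most $1.4r$ meet, then an endpoint of one is within $r$ of an endpoint of the other. Indeed, the quadrilateral with these diagonals has an angle of at least $\pi/2$, so one of its sides is at most $1.4r/\sqrt2$.

A finite family $(x_i,\gamma_i)$ is \emph{optimal} if no permutation of the $\gamma_i$ lowers $\sum_i|x_i-\gamma_i|^2$. By linear programming duality, this holds exactly when $\gamma_i\in\partial u(x_i)$ for some convex $u$. One may take for $u$ a maximum of affine functions with slopes $\gamma_i$.

\begin{theorem}[{\cite{caffarelli}, \cite[Theorem 1.1]{js}}]\label{thm:caff}
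Let $\tilde\mu,\tilde\nu$ be probability measures on $\Omega,\Omega'$ with densities in $[\Lambda^{-1},\Lambda]$. The optimal map for the quadratic cost is a homeomorphism $T=\nabla u:\Omega\to\Omega'$, with $u$ convex. Both $T$ and $T^{-1}$ are H\"older continuous, with an exponent $\beta\in(0,1)$ and a constant that depend only on $\Lambda,\Omega,\Omega'$.
\end{theorem}

In this setting define the \emph{duality gap} on $\Omega\times\Omega'$ by
\begin{equation}\label{eq:gap}
G(x,g)=u(x)+u^*(g)-x\cdot g\ge0,\qquad u^*(g)=\max_{z\in\Omega}\,(g\cdot z-u(z)).
\end{equation}
Note that $G(x,T(x'))+G(x',T(x))=(T(x')-T(x))\cdot(x'-x)$.

\begin{lemma}\label{lem:gap}
There are $c>0$ and $q\ge1/\beta$, depending only on $\Lambda,\Omega,\Omega'$, such that $G(x,g)\ge c|g-T(x)|^q$.
\end{lemma}

\begin{proof}
Write $g=T(x')$ and $v=T(x')-T(x)$. For $z\in\Omega$ and $\theta\in[0,1]$, testing \eqref{eq:gap} at $x+\theta(z-x)$ gives $G(x,T(x'))\ge\theta v\cdot(z-x)-C\theta^{1+\beta}$. Exchange $x$ and $x'$, use a second point $z'$, and add. Since $v\cdot(x'-x)\ge0$, we get
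\[
v\cdot(x'-x)\ge\theta v\cdot(z-z')-C\theta^{1+\beta}.
\]
Take $z-z'$ to be a diameter of an inscribed disc in the direction of $v$, and $\theta=c|v|^{1/\beta}$. Then $v\cdot(x'-x)\ge c|v|^{1+1/\beta}$. Now apply this inequality to $x'$ and $m=(x+x')/2$. By convexity,
\[
G(x,T(x'))\ge(T(m)-T(x'))\cdot(m-x')\ge c|T(m)-T(x')|^{1+1/\beta}.
\]
Finally, $|T(m)-T(x')|\ge c|x-x'|^{1/\beta}\ge c|v|^{1/\beta^2}$.
\end{proof}

\begin{theorem}[\cite{akt,agt,ls,gts}]\label{thm:match}
Let $\mu$ be uniform on a disc, let $\mu_N$ be the empirical measure of $N$ independent points with law $\mu$, and let $W_p$ be the Wasserstein distances. Then $\mathbb E\,W_2^2(\mu_N,\mu)\le C(\log N)/N$, and w.h.p.\ $W_\infty(\mu_N,\mu)\le CN^{-1/2}\log^{3/4}N$. For an independent copy $\mu_N'$, w.h.p.\ $W_1(\mu_N,\mu_N')\ge c\sqrt{(\log N)/N}$.
\end{theorem}

The last bound is stated in \cite{akt} for a square. It transfers to a disc by an area-preserving bi-Lipschitz map.

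\section{Optimality above the Threshold}\label{sec:super}

\begin{problem}
Show that for $\kappa>\kappa_c$ the assignment of the whole team becomes almost optimal before the giant group loses a link.
\end{problem}

In this section $\kappa>\kappa_c$, $\delta>0$ and $R\ge r\log^{11}N$.

\subsection{The Backbone}

\begin{lemma}\label{lem:backbone}
Fix $\varepsilon>0$ and $n\ge3$. With probability at least $1-\varepsilon$ there is an initial group, the \emph{backbone}, with the following properties.

(a) At each $z\in r\mathbb Z^2\cap\Omega$ of depth at least $3h/2$ it contains an $L_0$-circuit, where $L_0=\lfloor h/(10r)\rfloor$, and an $L(z)$-circuit with $1\le L(z)\le L_0$. Let $w(z)$ be $L(z)$ plus the number of starts in $z+r[-2L(z),2L(z)]^2$. Then $\sum_zw(z)^n\le CN$.

(b) Every disc with center in $\Omega$ and radius $\rho\in[a/2,\operatorname{diam}\Omega]$ contains at least $cN\rho^2$ backbone starts and at most $CN\rho^2$ starts in all. The same holds for the initial goals, with centers in $\Omega'$ and $\rho\in[\ell/3,\operatorname{diam}\Omega']$. At most $CNh$ starts have depth below $2h$.

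The constants in (b) do not depend on $\varepsilon$ or $n$.
\end{lemma}

\begin{proof}
Choose $\lambda_c<\lambda<k\min f$. By thinning and Poissonization, the sample w.h.p.\ contains a Poisson process $\mathcal P$ of intensity $\lambda/r^2$ on $\Omega$, with independent goals of law $\Pi(\cdot\mid s)$. Extend $\mathcal P$ to the plane by fictitious points. By Theorem~\ref{thm:perc}(i), w.h.p.\ its unbounded component has an $L_0$-circuit at every point of $r\mathbb Z^2\cap\Omega$.

Consider the sublattice of spacing $r\lfloor3L_0/2\rfloor$. Circuits at adjacent sites surround a common point, and neither can enclose the other, so they meet. The sites whose square cells meet the convex set $\Omega_h$ of points of depth at least $h$ form a connected set, and their circuits lie in $\Omega$. By the crossing property these circuits belong to one group. This group is the backbone.

Each point of $\Omega_h$ is surrounded by one of these circuits, lying within $0.4h$ of it. Call a point of $\mathcal P\cap\Omega_h$ \emph{anchored} if its component reaches distance $h/2$ from it. By the crossing property, anchored points belong to the backbone. In particular, all points of the unbounded component in $\Omega_h$ do.

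Let $L(z)$ be the least positive integer $L$ for which the unbounded component has an $L$-circuit at $z$. It has an exponential tail. The number of starts in a fixed square of side $4Lr$ is binomial with mean at most $CL^2$. Summing over the values of $L(z)$ and using the Cauchy--Schwarz inequality gives $\mathbb E\,w(z)^n\le C$. Markov's inequality now gives (a).

The upper bounds in (b) are Chernoff bounds. For a lower bound, fix a disc and count the anchored points whose start, or goal, lies in it. The mean is at least $cN\rho^2$, because the unbounded component has positive density, $h\ll a$ and $h\ll\ell^2$. Split the count over squares of side $h$, colored periodically with nine colors. The counts $X_j$ of one color are independent, and $\sum_j\mathbb EX_j^2\le CN\rho^2\log^4N$. For some color, the sum $X$ has mean at least $cN\rho^2$. The lower-tail inequality for independent nonnegative variables gives
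\[
\mathbb P(X\le\tfrac12\mathbb EX)\le\exp\Big(-\frac{(\mathbb EX)^2}{8\sum_j\mathbb EX_j^2}\Big)\le\exp(-cN^{1/3}/\log^4N).
\]
A union bound over a net of polynomially many discs completes the proof.
\end{proof}

The rest of this section is deterministic on this event.

\subsection{Confining the Other Robots}

Let $A(t)$ be the group that contains the backbone, and let $t_b$ be the first time at which it drops a link. Robots outside $A(t)$ are \emph{free}. A free robot that joins $A(t)$ is \emph{absorbed}. Circuits of the backbone move with their robots.

\begin{lemma}\label{lem:pens}
The robots outside the backbone can be partitioned into sets called \emph{pens} and one set called the \emph{rim}, so that the following hold before $t_b$.

(i) Free robots are linked only within their own part.

(ii) Rim robots start at depth below $2h$.

(iii) Each pen $P$ has a backbone circuit and a weight $w_P\ge|P|$. The circuit has initial diameter at most $\min(6w_Pr,h)$, and the free members of $P$ stay in its convex hull. Also $\sum_Pw_P^{n-1}\le CN$.

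(iv) The set $A(t)$ and the set of goals that it holds only grow. Each of its links has length at most $r$ when it becomes part of $A$. If $t_b<\infty$, one of these links has length $(1+\delta)r$ at time $t_b$.
\end{lemma}

\begin{proof}
Call two initially free robots equivalent if every closed walk of initial backbone links has the same winding number about both. By the crossing property, neither a free robot nor a link between free robots can meet a backbone link. So the winding numbers about a free robot stay constant, and linked free robots are equivalent.

A pen is a class that contains a robot of initial depth at least $2h$. Choose such a robot and a lattice point $z$ nearest to it. Give the pen the $L(z)$-circuit at $z$ and the weight $w(z)$. This circuit winds about every free member of the pen, and at most $w(z)$ pens use the same $z$. The rim is the union of the other classes. This proves (i)--(iii).

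It follows that every free group has $o(N)$ members, whereas $|A(t)|\ge cN$. So $A(t)$ is the largest group in each of its mergers, and (iv) follows from the link rule.
\end{proof}

\subsection{From Local to Global Optimality}

\begin{lemma}\label{lem:local}
Let $(x_i,\gamma_i)$ be a finite family with $\gamma_i\in\Omega'$, whose positions are within Hausdorff distance $Ch$ of $\Omega$. Suppose that every subfamily whose positions have diameter at most $r\ell^{-11}$ is optimal. Then there are numbers $U_i$ such that
\[
U_j\ge U_i+\gamma_i\cdot(x_j-x_i)-C\ell\qquad\text{for all }i,j.
\]
\end{lemma}

\begin{proof}
Let $\bar\gamma(y)$ be the goal of a robot nearest to $y$. Put $\sigma=r\ell^{-6}$, $\psi(y)=e^{-|y|/\sigma}/(2\pi\sigma^2)$ and $F=\psi*\bar\gamma$. Then $F$ is bounded and $C^1$, with $|DF|\le C/\sigma$. The mass of $\psi$ beyond distance $r\ell^{-8}$ is smaller than every power of $1/N$. Let $\Omega_0$ be the convex set of points of depth at least $r\ell^{-8}$.

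\emph{Step 1: $F$ is almost a monotone gradient.} Fix $z\in\Omega_0$. Let $u$ be a convex potential, with slopes in $\Omega'$, for the robots within $2r\ell^{-8}$ of $z$. For a convex function in the plane, the oscillation of $\partial u$ on $B(y,\rho)$ is at most $C\rho^{-1}\Delta u(B(y,3\rho))$, where $\Delta u$ is the Laplacian measure. To see this, subtract a supporting plane at $y$. The divergence theorem then bounds the mean of $u$ on the outer circle by $\Delta u(B(y,3\rho))/2\pi$, and subharmonicity bounds $u$ on $B(y,2\rho)$.

It follows that $|\bar\gamma-\nabla u|(y)\le Ch^{-1}\Delta u(B(y,Ch))$ for almost every $y\in B(z,r\ell^{-8})$. Now $|\nabla\psi|=\psi/\sigma$, and $\psi$ changes by a bounded factor over distance $Ch$. Since $h/\sigma=\ell^4$, the symmetric positive semidefinite matrix $S=(\psi*D^2u)(z)$ satisfies
\[
|DF(z)-S|\le C\ell^4(\operatorname{tr}S+1).
\]
Taking traces gives $\operatorname{tr}S+1\le2(\operatorname{div}F(z)+1)$. So on $\Omega_0$, the nonnegative function $\mathcal E=C\ell^4(\operatorname{div}F+1)$ bounds both $|\operatorname{curl}F|$ and the negative part of the symmetrized $DF$.

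For $x\in\Omega_0$, the divergence theorem and the bound on $DF$ give $\int_{B(x,\rho)\cap\Omega_0}\mathcal E\le C\ell^4\min(\rho,\rho^2/\sigma)$. Summing over dyadic radii,
\begin{equation}\label{eq:curl}
\int_{\Omega_0}\mathcal E\le C\ell^4,\qquad\int_{\Omega_0}\frac{\mathcal E(z)}{|z-x|}\,dz\le C\ell^3 .
\end{equation}

\emph{Step 2: the potential.} Fix an interior point $o$ of $\Omega$, and let $U(y)$ be the line integral of $F$ along $[o,y]$. By Stokes' theorem and \eqref{eq:curl}, the line integral along any $[x,y]\subset\Omega_0$ is $U(y)-U(x)+O(\ell^4)$. Hence $|U(y)-U(x)|\le C(|y-x|+\ell^4)$, and
\begin{equation}\label{eq:seg}
F(x)\cdot(y-x)\le U(y)-U(x)+C\ell^4+C\int_{[x,y]}\mathcal E .
\end{equation}
Put $\hat x_i=x_i+\ell(o-x_i)$, which has depth at least $c\ell$, and put $U_i=U(\hat x_i)$. Given $i$ and $j$, let $x=x_i+r\ell^{-10}(\hat x_j-x_i)$. Its depth is at least $cr\ell^{-9}$, so $x\in\Omega_0$.

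Every robot $m$ within $2r\ell^{-8}$ of $x$ forms an optimal pair with $i$, which means $(\gamma_m-\gamma_i)\cdot(x_m-x_i)\ge0$. Thus $(\gamma_m-\gamma_i)\cdot(\hat x_j-x_i)\ge-C\ell^2$. Averaging with $\psi$ gives $(F(x)-\gamma_i)\cdot(\hat x_j-x_i)\ge-C\ell^2$. With \eqref{eq:seg}, this yields, for all $y\in B(\hat x_j,c\ell/2)$,
\[
\gamma_i\cdot(x_j-x_i)\le U_j-U_i+C\ell+C\int_{[x,y]}\mathcal E .
\]
Average over $y$. In polar coordinates about $x$, the average of the last integral is at most $C\ell^{-2}\int_{\Omega_0}\mathcal E(z)|z-x|^{-1}dz\le C\ell$.
\end{proof}

\subsection{Continuity of the Assigned Goals}

\begin{lemma}\label{lem:stable}
Let $\tilde\mu,\tilde\nu,T$ be as in Theorem~\ref{thm:caff}, and put $b=1/(3q^2)$. Let $(x_i,\gamma_i)$ be a finite family with $\gamma_i\in\Omega'$, and with $|x_i-s_i|\le\eta\le C$ for some $s_i\in\Omega$. Suppose that its two empirical measures are within $W_1$-distance $\eta$ of $\tilde\mu$ and $\tilde\nu$. Suppose also that there are numbers $U_i$ with $U_j\ge U_i+\gamma_i\cdot(x_j-x_i)-\eta$ for all $i,j$. Then $|\gamma_i-T(s_i)|\le C\eta^b$ for every $i$.
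\end{lemma}

\begin{proof}
Let $(X,Z)$ be a uniformly chosen pair of the family. Summing the hypothesis along a permutation shows that $\mathbb E\,X\cdot Z$ is within $\eta$ of its maximum over couplings of the same marginals. This maximum is $W_1$-Lipschitz in the marginals. Couple $(X,Z)$ with $\tilde X\sim\tilde\mu$ and $\tilde Z\sim\tilde\nu$ so that $\mathbb E|X-\tilde X|$ and $\mathbb E|Z-\tilde Z|$ are at most $\eta$. The mean of $G(\tilde X,\tilde Z)$ is the amount by which $\mathbb E\,\tilde X\cdot\tilde Z$ falls short of its own maximum. Therefore
\[
\mathbb E\big[G(\tilde X,\tilde Z)+|X-\tilde X|+|Z-\tilde Z|\big]\le C\eta .
\]
For any $x'\in\Omega$, the event $|\tilde X-x'|\le\eta^{1/3}$ has probability at least $c\eta^{2/3}$. At some outcome in this event the bracket is at most $C\eta^{1/3}$. By Lemma~\ref{lem:gap}, some pair $(x_j,\gamma_j)$ is then within $C\eta^{1/(3q)}$ of $(x',T(x'))$.

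Fix $i$. As $\Omega'$ is convex, we may choose $x'$ with $T(x')=(\gamma_i+T(s_i))/2$. The hypothesis gives $(x_i-x_j)\cdot(\gamma_i-\gamma_j)\ge-2\eta$. Hence, by Lemma~\ref{lem:gap},
\[
-C\eta^{1/(3q)}\le(s_i-x')\cdot(\gamma_i-T(x'))=-(s_i-x')\cdot(T(s_i)-T(x'))\le-c|\gamma_i-T(s_i)|^q.\qedhere
\]
\end{proof}

\subsection{Relaxation of the Lyapunov Function}

\begin{lemma}\label{lem:relax}
Put $t_0=r\ell^{-b/2}$. Up to time $t_0$, all links of $A(t)$ have length at most $(1+o(1))r$, so $t_b>t_0$. Moreover,
\begin{equation}\label{eq:relax}
V(t)\le J^*+CN(r/t)^{b/8}\qquad\text{for }r\le t\le t_0 .
\end{equation}
\end{lemma}

\begin{proof}
Partition $\Omega$ and $\Omega'$ into the Voronoi cells of maximal $\ell$-separated sets. For $t<t_b$, spread the starts of the robots in $A(t)$, and the goals that they hold, uniformly over their cells, and normalize. The resulting measures $\tilde\mu_t,\tilde\nu_t$ include the contribution of the backbone. By Lemma~\ref{lem:backbone}(b), their densities lie between constants independent of $t$. This fixes $\beta$ and $b\le\beta$. Let $T_t$ be their optimal map.

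Up to time $t_0\le h$, robots move by at most $Ch$. By Lemma~\ref{lem:backbone}(a), every point of $\Omega$ is within $Ch$ of the backbone. So for $t\le t_0$ with $t<t_b$, Lemmas~\ref{lem:local} and \ref{lem:stable} give
\[
|\gamma_i(t)-T_t(s_i)|\le C\ell^b\qquad\text{for all }i\in A(t).
\]
Hence members of $A(t)$ whose starts are within $\ell$ of each other have relative speed at most $C\ell^b$. Their relative position changes by at most $C\ell^bt_0=o(r)$. This covers all linked pairs, and Lemma~\ref{lem:pens}(iv) gives the first claim. It also shows that the circuit of a pen $P$ keeps diameter at most $7w_Pr$.

Now fix $t\in[r,t_0]$ and put $M=\lceil\sqrt{t/r}\,\rceil$. Split $(0,t]$ into $M$ windows of length $\Delta=t/M\ge rM/4$. In one of them, say $(t',t'+\Delta]$, at most $N/M$ robots are absorbed. Throughout this window, the empirical measures of $A$ are within $W_1$-distance $C/M$ of $\tilde\mu_{t'}$ and $\tilde\nu_{t'}$, since $\ell\le C/M$. Put $T=T_{t'}$. The same two lemmas give
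\begin{equation}\label{eq:window}
|\gamma_i-T(s_i)|\le CM^{-b}\qquad\text{for }i\in A,\text{ throughout }[t',t'+\Delta].
\end{equation}

Call a pen \emph{good} if $w_P\le M^{b/2}$ and none of its members is absorbed in the window. The rim and the other pens contain at most
\[
CNh+M^{-b/2}\sum_Pw_P^2+M^{b/2}N/M\le CNM^{-b/2}
\]
robots. Let $P$ be good, and let $j$ be a robot on its circuit. Let $y$ solve $\dot y=T(s_j)-y$ with $y(t')=x_j(t')$. By \eqref{eq:window}, the free members of $P$ stay within $7w_Pr+CM^{-b}\Delta$ of $y$ during the window. By Lemma~\ref{lem:basic}(iii), their goals are within
\[
C\big(w_P^{3/2}M^{-1}+w_P^{1/2}M^{-b}\big)\le CM^{-b/4}
\]
of $T(s_j)$. Their starts are within $h$ of $s_j$. Summing over the whole team,
\[
\sum_{i=1}^N|\gamma_i(t')-T(s_i)|\le CNM^{-b/4}.
\]
The family $(s_i,T(s_i))_{i\le N}$ is optimal, because $T$ is the gradient of a convex function. So no permutation lowers $\sum_i|s_i-\gamma_i(t')|^2$ by more than $CNM^{-b/4}$. Therefore $V(t)\le V(t')\le J^*+CN(M^{-b/4}+t_0)$, which gives \eqref{eq:relax}.
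\end{proof}

\begin{theorem}\label{thm:super}
Let $\kappa>\kappa_c$, $\delta\in(0,0.4]$ and $r\log^{11}N\le R\le\infty$. For every law $\Pi$ with marginals $\mu,\nu$ as in Section~\ref{sec:model},
\[
(J-J^*)/N\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

\begin{proof}
Use \eqref{eq:length} and \eqref{eq:relax} at $t=t_0$. Since $t_0\to0$, $r/t_0\to0$ and $J^*\le CN$, we get $J\le J^*+o(N)$ with probability at least $1-\varepsilon$. Here $\varepsilon$ is arbitrary.
\end{proof}

\section{The Uniform Benchmark}\label{sec:fine}

If $\mu=\nu$ is uniform on a disc, then $J^*=O_P(\log N)$ by Theorem~\ref{thm:match}. An error of $o(N)$ then says nothing about $J/J^*$.

\begin{problem}
Bound the loss on the scale of the optimum itself.
\end{problem}

\begin{assumption}\label{ass}
$\Omega=\Omega'$ is the unit disc and $\mu=\nu$ is uniform. For $(s,g)\sim\Pi$ and all $z>0$,
\[
\mathbb P(|g-s|\le z\mid s)\le Cz^2,\qquad\mathbb P(|g|\ge1-z\mid s)\le Cz .
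\]
\end{assumption}

The random assignment satisfies these two bounds. We must now keep the giant group intact for much longer than $t_0$, and this needs a strong bound on its largest speed.

\subsection{The Largest Displacement of an Optimal Assignment}

\begin{lemma}\label{lem:spike}
Consider $N$ robots with positions and goals in the unit disc $\Omega$, and a subset $A$ on which the assignment is optimal. Suppose that every disc with center in $\Omega$ and radius $\rho\in[a,2]$ contains between $c_0N\rho^2$ and $C_0N\rho^2$ robots of $A$. Put $\omega=\max_Ad_i$, and let $V^*$ be the least value of $V$ over all assignments at the present positions.

(i) $V\le V^*+\sum_{i\notin A}(d_i+6\omega+20a)^2$.

(ii) If $\omega\ge20a$, then $\omega^4\le CV/N$.

(iii) Let $\omega\ge20a$. Suppose that $|\sum_A(\zeta(\gamma_i)-\zeta(x_i))|\le N\Theta$ for every $1$-Lipschitz $\zeta$ on $\Omega$ that vanishes outside a disc of radius $3\omega^{9/10}$ centered in $\Omega$. Then
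\[
\omega^4\le C\big(\omega^\alpha V/N+a^2\omega^{9/5}+\omega\Theta\big).
\]
Here $C$ and $\alpha\in(0,1/20]$ depend only on $c_0$ and $C_0$.
\end{lemma}

\begin{proof}
Let $u$ be a convex potential for $A$ with slopes in $\Omega$, and put $\phi(x)=u(x)-|x|^2/2$. Take $z\in\Omega$, $z+v\in\partial u(z)$ and $a\le\rho\le|v|/20$. The point $z+2\rho v/|v|$ lies in $\Omega$. For each robot $i\in A$ within $\rho$ of it, the inequality $(\gamma_i-z-v)\cdot(x_i-z)\ge0$ gives $d_i\ge|v|/3-3\rho\ge|v|/6$. Thus
\begin{equation}\label{eq:cone}
\#\{i\in A:\ |x_i-z|\le3\rho,\ d_i\ge|v|/6\}\ge c_0N\rho^2 .
\end{equation}
In particular, $\phi$ has Lipschitz constant at most $\max(6\omega,20a)$ on $\Omega$.

Define $G$ from $u$ by \eqref{eq:gap}. The cost of any assignment is a fixed number plus $2\sum_iG(x_i,\gamma_i)$. The gap vanishes on the pairs of $A$, and
\[
G(x,g)=\max_{z\in\Omega}\big[(g-x)\cdot(z-x)-\tfrac12|z-x|^2-\phi(z)+\phi(x)\big]\le\tfrac12\big(|g-x|+\operatorname{Lip}\phi\big)^2 .
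\]
This proves (i).

Now let $\omega\ge20a$, and let $z_0$ be the position of a robot of $A$ with $d_i=\omega$. Write $B_\rho=B(z_0,\rho)\cap\Omega$ and
\[
E(\rho)=\frac1N\sum_{i\in A,\ x_i\in B_\rho}d_i^2 .
\]
By \eqref{eq:cone} with $\rho=\omega/20$, we have $E(\omega)\ge c\omega^4$. This proves (ii), and also (iii) if $\omega>1$.

Let $\omega\le\rho\le\omega^{9/10}$, and let $\bar\phi$ be the mean of $\phi$ on $B_{5\rho}$. By \eqref{eq:cone} at radius $a$,
\[
|\nabla\phi(z)|^2\le400a^2+\frac C{Na^2}\sum_{i\in A,\ |x_i-z|\le3a}d_i^2 .
\]
Compare $\phi(x_i)$ with the values of $\phi$ on $B(x_i,a)\cap\Omega$. These sets overlap at most $C_0Na^2$ times. Poincar\'e's inequality on the convex set $B_{5\rho}$ then gives
\begin{equation}\label{eq:poincare}
\frac1N\sum_{i\in A,\ x_i\in B_{4\rho}}|\phi(x_i)-\bar\phi|^2\le C\int_{B_{5\rho}}|\phi-\bar\phi|^2+C\rho^2a^2\omega^2\le C\rho^2\big(E(6\rho)+a^2\rho^2\big).
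\end{equation}
Let $\chi$ take values in $[0,1]$, be $\rho^{-1}$-Lipschitz, equal $1$ on $B_{2\rho}$ and vanish outside $B_{3\rho}$. The function $\zeta=\chi(\phi-\bar\phi)$ is $C\omega$-Lipschitz, and
\[
\zeta(\gamma_i)-\zeta(x_i)=\chi(\gamma_i)\big(\phi(\gamma_i)-\phi(x_i)\big)+\big(\chi(\gamma_i)-\chi(x_i)\big)\big(\phi(x_i)-\bar\phi\big).
\]
For $i\in A$, the relation $\gamma_i\in\partial u(x_i)$ gives $\phi(\gamma_i)-\phi(x_i)\ge d_i^2/2$. So the first terms sum to at least $NE(\rho)/2$. The second term vanishes unless $x_i\in B_{4\rho}\setminus B_\rho$. By the Cauchy--Schwarz inequality and \eqref{eq:poincare},
\[
E(\rho)\le C\big(E(6\rho)-E(\rho)\big)^{1/2}\big(E(6\rho)+a^2\rho^2\big)^{1/2}+C\omega\Theta .
\]
The product is at most $C'(E(6\rho)-E(\rho))+\frac12(E(6\rho)+a^2\rho^2)$. With $\theta=(C'+\frac12)/(C'+1)<1$, we obtain
\[
E(\rho)\le\theta E(6\rho)+a^2\rho^2+C\omega\Theta .
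\]
Iterate over $\rho=\omega,6\omega,36\omega,\dots$ up to $\omega^{9/10}$, and use $E\le V/N$ at the end. This gives (iii), with $\alpha$ the smaller of $1/20$ and $\log(1/\theta)/(10\log6)$.
\end{proof}

\subsection{The Cost Ratio}

\begin{theorem}\label{thm:fine}
Let $\kappa>\kappa_c$, $\delta\in(0,0.4]$ and $R=\infty$. Under Assumption~\ref{ass},
\[
0\le\sqrt J-\sqrt{J^*}=O_P(1).
\]
For the random assignment it follows that
\[
J/J^*=1+O_P\big((\log N)^{-1/2}\big),
\]
and that the total distance $\sum_iL_i$ is $O_P(\sqrt{N\log N})$, the least possible order.
\end{theorem}

\begin{proof}
The last two claims follow from the first, Theorem~\ref{thm:match} and the Cauchy--Schwarz inequality. We prove the first.

\emph{Step 0: initial data.} By Lemma~\ref{lem:backbone}(b), Lemma~\ref{lem:spike} applies to $A(t)$, with fixed $c_0,C_0$, whenever $t<t_b$ and all robots are within $a/2$ of their starts. Take the corresponding $\alpha$, and put $\eta=\alpha/20$ and $t_1=r^{1/2-\eta}$. Work on the event of Lemma~\ref{lem:backbone} with $n\ge2+30/\eta$.

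By Theorem~\ref{thm:match}, w.h.p.\ there is a permutation $\tau$ with $|g_{\tau(i)}-s_i|\le h$ for all $i$. By Assumption~\ref{ass}, Chernoff bounds and a union bound over a net, w.h.p.\ the following hold for all $z>0$ and all discs $B$, of any radius $\rho$:
\begin{align}
\#\{j:\ s_j\in B,\ |g_j-s_j|\le z\}&\le C(N\rho^2z^2+\log N),\label{eq:count1}\\
\#\{j:\ |s_j|\ge1-2h,\ 1-|g_j|^2\le z\}&\le C(Nhz+\log N).\label{eq:count2}
\end{align}
We assume these events too.

\emph{Step 1: setting up a continuity argument.} Put $\omega(t)=\max_{A(t)}d_i$ and $Y(t)=r+\int_0^t\omega$. While a robot belongs to $A$, it moves by at most $Y(t)$ up to time $t$. Since $J^*\le Nh^2$, \eqref{eq:relax} and Lemma~\ref{lem:spike}(ii) give $\omega(t)\le C(r/t)^{b/32}$ on $[r,t_0]$. Hence $Y(t)/t\le C(r/t)^{b/32}$ there.

Let $D_0<1$ be a small constant, to be fixed in Step 5. We can choose a constant $K$ so that $Y_0=Y(Kr)\le D_0Kr/2$. Let $t_*$ be the least of $t_1$, $t_b$ and the first time at which $Y=2Y_0$. In Steps 2--4 we fix $t\in[Kr,t_*)$ and put $D=2Y_0/t$. Then $r^{1/2+\eta}\le D\le D_0$, so that
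\begin{equation}\label{eq:scales}
a\le D^{5/4},\qquad r^{1-\eta}\le D^{2-6\eta},\qquad h^2\le D^{4-8\eta}.
\end{equation}
The constants $C$ in these steps do not depend on $K$ or $D_0$, provided $N$ is large.

\emph{Step 2: the pens.} Up to time $t$, the free members of a pen $P$ stay within $8w_PY_0$ of a fixed point $\xi$. Some open subinterval of $[0,t]$ of length $t/(w_P+1)$ contains no absorption from $P$. Apply Lemma~\ref{lem:basic}(iii) on it, with $y\equiv\xi$. The set of goals held by free members of $P$ only shrinks. So if $i\in P$ is free at time $t$, then $\gamma_i(t)=g_j$ for some $j\in P$, and $x_i(t)$, $g_j$ and $s_j$ are within $Cw_P^3D$ of each other.

Call $P$ \emph{light} if $w_P\le D^{-\eta/3}$. In light pens these distances are at most $z=CD^{1-\eta}$. By \eqref{eq:count1}, for any disc of radius $\rho\ge z$, at most $C(N\rho^2z^2+\log N)$ free robots of light pens have their position or goal in it. By Lemma~\ref{lem:pens}(iii) and the choice of $n$, the other pens contain at most $CND^{10}$ robots.

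\emph{Step 3: the rim.} A free rim robot stays at depth below $4h$. Otherwise, take the $L_0$-circuit at a lattice point nearest to it. This circuit has moved by at most $2Y_0=o(h)$, so it winds about the robot. It then wound about the robot at time zero, which contradicts Lemma~\ref{lem:pens}(ii).

Along \eqref{eq:flow},
\[
\frac d{dt}(1-|x_i|^2)=d_i^2+(1-|\gamma_i|^2)-(1-|x_i|^2).
\]
So the integral of $d_i^2+1-|\gamma_i|^2$ over the time that a rim robot is free, up to $t_*$, is at most $Ch$. In that time it travels at most $C\sqrt{ht_1}=o(a)$. Robots outside the rim move by at most $Ch$. Thus Lemma~\ref{lem:spike} applies at time $t$. Using the permutation $\tau$ and the bound $CNh$ on the size of the rim, we also get
\begin{equation}\label{eq:vstar}
V^*(t)\le CNh^2 .
\end{equation}

For $0<t'\le t$, let $m(t')$ be the number of free rim robots, and let $\Phi(t')$ be the sum of $d_i^2+1-|\gamma_i|^2$ over them. The function $\Phi$ is nonincreasing, so
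\[
\Phi(t')\le C\,m(t'/2)\,h/t' .
\]
Suppose $m(t')\ge C\log N$ with $C$ large. By \eqref{eq:count2}, at least half of these robots have $1-|\gamma_i|^2\ge c\,m(t')/(Nh)$, so $\Phi(t')\ge c\,m(t')^2/(Nh)$. In all cases, $\bar m(t')=t'm(t')/(Nh^2)$ satisfies
\[
\bar m(t')\le C+C\sqrt{\bar m(t'/2)} .
\]
Starting from $\bar m\le N$ and iterating $j$ times gives $\bar m\le C_jN^{2^{-j}}$. Taking $j$ large and using \eqref{eq:scales}, we obtain
\begin{equation}\label{eq:rim}
m(t)\le ND^{3-6\eta},\qquad\Phi(t)\le ND^{4-6\eta},\qquad\sum_{\text{free rim}}d_i\le ND^{7/2-6\eta}.
\end{equation}

\emph{Step 4: a superlinear bound on the speed.} Steps 2 and 3 and Lemma~\ref{lem:spike}(i) give
\begin{equation}\label{eq:excess}
V\le V^*+CN\big(D^{4-6\eta}+D^{2-2\eta}\omega^2\big).
\end{equation}
We claim that
\begin{equation}\label{eq:omega}
\omega\le CD^{1+\eta}.
\end{equation}
By \eqref{eq:scales} we may assume $\omega\ge20a$. Then Lemma~\ref{lem:spike}(ii), \eqref{eq:vstar} and \eqref{eq:excess} give $\omega\le CD^{1-2\eta}$ and $V\le CND^{4-8\eta}$.

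Let $\zeta$ be as in Lemma~\ref{lem:spike}(iii). It vanishes outside a disc of radius $\rho=CD^{0.9-2\eta}\ge z$. Every goal is held by exactly one robot, so
\[
\sum_{i\in A}\big(\zeta(\gamma_i)-\zeta(x_i)\big)=\sum_{i=1}^N\big(\zeta(g_{\tau(i)})-\zeta(x_i)\big)-\sum_{i\notin A}\big(\zeta(\gamma_i)-\zeta(x_i)\big).
\]
The first sum on the right has at most $CN\rho^2$ nonzero terms, each of size at most $a$. The second is bounded by Step 2 and \eqref{eq:rim}. So we may take
\[
\Theta=C\Big(\rho^2a+\rho^2z^3+\frac{z\log N}N+D^{10}+D^{7/2-6\eta}\Big)\le CD^{3.05-4\eta}.
\]
Since $\alpha=20\eta\le0.05$, Lemma~\ref{lem:spike}(iii) gives
\[
\omega^4\le C\big(D^{4-8\eta+\alpha(1-2\eta)}+D^{4.3-4\eta}+D^{4.05-6\eta}\big)\le CD^{4+4\eta}.
\]
This proves \eqref{eq:omega}.

\emph{Step 5: conclusion.} For $Kr\le t'\le t_*$, \eqref{eq:omega} gives
\[
\int_{t'}^{t_*}\omega\le CY_0\,(2Y_0/t')^\eta .
\]
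Take $t'=Kr$, and fix $D_0$ so that $CD_0^\eta\le1/2$. Then $Y(t_*)\le3Y_0/2$. If $t_*>t_0$, take also $t'=t_0$. As $t_0/r\to\infty$, the integral is $o(r)$. With Lemma~\ref{lem:relax}, all links of $A$ then have length at most $(1+o(1))r$ up to $t_*$, so $t_*\ne t_b$. Hence $t_*=t_1$.

On $[Kr,t_1)$, \eqref{eq:excess} and \eqref{eq:omega} now give $\sqrt V\le\sqrt{V^*}+C\sqrt N\,(2Y_0/t)^{2-3\eta}$. Using \eqref{eq:vstar} and $r\sqrt N=\sqrt k$,
\[
I:=\int_0^{t_1}\sqrt V\le CKr\sqrt N+Ct_1h\sqrt N=O(1).
\]
As $t\uparrow t_1$, the term $\sqrt N(2Y_0/t)^{2-3\eta}$ becomes $O(r^{\eta/2-3\eta^2})=o(1)$. The triangle inequality in $\mathbb R^{2N}$ gives $\sqrt{V^*(t)}\le\sqrt{J^*}+I$. So \eqref{eq:length} yields $\sqrt J\le\sqrt{J^*}+2I+o(1)$, with probability at least $1-\varepsilon-o(1)$.
\end{proof}

\section{Failure below the Threshold}\label{sec:sub}

\begin{problem}
Show that for $\kappa<\kappa_c$ a positive fraction of the robots can travel a fixed distance in a wrong direction before any useful exchange reaches them.
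\end{problem}

\begin{theorem}\label{thm:sub}
Let $\kappa<\kappa_c$, $\delta\in[0,0.4]$ and $R\in(0,\infty]$, and let $\mu,\nu$ be as in Section~\ref{sec:model}. There are laws $\Pi$ with these marginals, arbitrarily close to $\mu\otimes\nu$ in total variation, such that w.h.p.\ $J\ge J^*+cN$. The constant $c>0$ depends on $\Pi$ and $k$.
\end{theorem}

\begin{proof}
\emph{Step 1: the law.} Let $T=\nabla u$ be the optimal map from $\mu$ to $\nu$, with gap $G$. Choose an interior point $p$ of $\Omega$ with $kf(p)<\lambda_c$. Choose an interior point $p'\ne p$ of $\Omega'$ such that $p'-p$ is not a multiple of $T(p)-p$. Put $S(x)=p'+\sigma(x-p)$. For a large enough $\sigma\ge1$ and any small enough disc $Q=B(p,\rho)$, we have $k\max_Qf<\lambda_c$ and $S_\#(\mu|_Q)\le\nu$.

Define $\Pi$ as follows. If $s\in Q$, then $g=S(s)$. Otherwise $g$ is drawn independently from the normalization of $\nu-S_\#(\mu|_Q)$. The distance from $\mu\otimes\nu$ is $O(\mu(Q))$.

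\emph{Step 2: disturbances spread at bounded speed.} Call the robots that start outside $Q$ \emph{disturbed} from time $0$. Any other robot becomes disturbed when it first shares a group with a disturbed robot. Let $\theta_i$ be the time at which robot $i$ becomes disturbed. The family $(s_i,S(s_i))$ is optimal, so undisturbed robots never exchange goals. For every robot put
\[
y_i(t)=p+\frac{x_i(t)-e^{-t}p-(1-e^{-t})p'}{e^{-t}+(1-e^{-t})\sigma}.
\]
Then $y_i(t)=s_i$ for $t\le\theta_i$. At all times, $|\dot y_i|\le C$ and $|y_i-y_j|\le|x_i-x_j|$.

Suppose $0<\theta_i<\infty$. At time $\theta_i$, a path of links leads from $i$, through robots undisturbed until then, to a robot $j$ with $\theta_j<\theta_i$. All links but the last join robots whose starts are within $r$ of each other. The last link is new, so it has length at most $r$, and the starts of its endpoints are within $r+C(\theta_i-\theta_j)$. Repeat from $j$, and finish with initial links. For every $i$ with $\theta_i<\infty$, this gives a chain of starts $s_i=z_0,z_1,\dots,z_m\notin Q$ with
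\[
\sum_l\big(|z_l-z_{l+1}|-r\big)_+\le C\theta_i .
\]
The left side bounds the length of this polygonal path outside the discs of radius $r/2$ centered at the starts.

W.h.p.\ the starts in $Q$ are contained in a Poisson process of intensity $\lambda/r^2$, for some $\lambda<\lambda_c$. Discs centered outside $Q$ do not meet $B(p,\rho/2)$. By Theorem~\ref{thm:perc}(ii), there is $c_1>0$ such that w.h.p.\ every path from $p$ to distance $\rho/2$ has length at least $2c_1$ outside the discs. Prepending the segment $[p,s_i]$ to the chain shows that $\theta_i\ge t_2:=c_1/C$ whenever $|s_i-p|\le c_1$. Each such robot passes through $X(s_i)$, where
\[
X(s)=s+(1-e^{-t_2})(S(s)-s).
\]

\emph{Step 3: the cost.} Let $\gamma_i^\infty$ be the final goal of robot $i$. By \eqref{eq:gap},
\[
\sum_i|s_i-\gamma_i^\infty|^2=\sum_i\big(|s_i|^2-2u(s_i)+|g_i|^2-2u^*(g_i)\big)+2\sum_iG(s_i,\gamma_i^\infty).
\]
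By the law of large numbers, the first sum on the right and $J^*$ both equal $NW_2^2(\mu,\nu)+o(N)$ w.h.p. Hence
\begin{equation}\label{eq:split}
J-J^*=\sum_i\big[L_i^2-|s_i-\gamma_i^\infty|^2+2G(s_i,\gamma_i^\infty)\big]+o(N),
\end{equation}
and every bracket is nonnegative. For the robots of Step 2, the bracket is at least the value at $(s_i,\gamma_i^\infty)$ of the continuous function
\[
\big(|X(s)-s|+|g-X(s)|\big)^2-|s-g|^2+2G(s,g).
\]
This function vanishes only if $g=T(s)$ and $X(s)\in[s,T(s)]$. By the choice of $p'$, it does not vanish at $s=p$. By compactness, it is at least a positive constant for all $g\in\Omega'$ and all $s$ near $p$. W.h.p.\ a positive fraction of the robots start there.
\end{proof}

\begin{corollary}
Let $\mu=\nu$ be uniform on the unit disc, $\delta\in(0,0.4]$ and $R=\infty$. There is one law $\Pi$, which may be taken arbitrarily close to the random assignment, such that $J=O_P(\log N)$ for every $\kappa>\kappa_c$, while w.h.p.\ $J\ge c(\kappa)N$ for every $\kappa<\kappa_c$.
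\end{corollary}

\begin{proof}
In the construction above take $\sigma=1$, with $S(Q)$ in the interior of the disc. This law does not depend on $k$, and it satisfies Assumption~\ref{ass}. Apply Theorems~\ref{thm:match}, \ref{thm:fine} and \ref{thm:sub}.
\end{proof}

\begin{remark}
Identity \eqref{eq:split} holds for every $\Pi$ and $\kappa$. Under the hypotheses of Theorem~\ref{thm:super}, it shows with Lemma~\ref{lem:gap} that w.h.p.\ all but $o(N)$ robots end within $o(1)$ of $T(s_i)$, after traveling a distance $|T(s_i)-s_i|+o(1)$. The swarm thus realizes the optimal transport map, although no robot knows $\mu$ or $\nu$.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

For point robots in convex planar regions, goal swapping with a small link hysteresis is optimal up to $o(N)$ for every initial law above the percolation threshold, and this fails below it. In the uniform disc, with a random initial assignment and decisions by whole groups, the ratio to the centralized optimum tends to one above the threshold.

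Several questions remain open. We have not treated $\kappa=\kappa_c$, nor the exactly random assignment below $\kappa_c$, where the relative motion of the robots may lower the threshold. We do not know whether the positive results hold for $\delta=0$. The proof of Theorem~\ref{thm:fine} uses the curvature of the disc and decisions by whole groups. Finally, communication delays and collision avoidance for robots of positive size are outside our model.

\end{document}
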